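\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\US}{U_\Sigma}
\DeclareMathOperator{\Ent}{Ent}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{A Square-Root Limit on the Damping of Herd Behavior\\ by Independent Dispatchers with Stale Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how stale the information can be in the Local-Estimation-Driven load balancing framework of Zhou, Shroff and Wierman. There are a fixed number of heterogeneous servers with bounded random service, and $M$ symmetric dispatchers with bounded total arrivals. In each slot, each dispatcher independently copies the whole queue length vector with probability $p$, and otherwise leaves its copy unchanged. When dispatchers route to the shortest queue in their copy, we prove that the mean-square queue imbalance in heavy traffic is $\Theta(1/p+1/(Mp)^2)$. The previous bound was $O(p^{-4})$. Thus independent dispatchers shrink herd oscillations from size $1/p$ to size $1/\sqrt p$. An entropy argument shows that no common strategy with a bounded number of routing distributions achieves a smaller order, whatever $M$ is. We then let $p$ and $M$ vary with the spare capacity $\epsilon$. For shortest-queue routing we give a condition for heavy-traffic delay optimality that is necessary for any number of servers and sufficient for two. When $M\ge p^{-1/2}$, it reads $p/\epsilon^2\to\infty$.
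\end{abstract}

\section{Introduction}
Large service systems spread their traffic over many dispatchers, and a dispatcher cannot afford to consult the servers before every decision. A common remedy is to keep a local copy of the queue lengths and refresh it occasionally. The known danger is \emph{herd behavior}: a queue that once looked short keeps attracting jobs after it has become long.

Zhou, Shroff and Wierman~\cite{zsw} analyze such schemes in their Local-Estimation-Driven (LED) framework. Suppose that each estimate is refreshed with probability at least $p$ per slot, and that dispatchers favor short estimates by a margin $\delta$. They prove heavy-traffic delay optimality when $p$ and $\delta$ stay fixed as the spare capacity $\epsilon$ vanishes, and suggest relaxing this requirement. They also state the bound $O(\delta^{-2}p^{-4})$ on the degree of queue imbalance. Their simulations show a further effect that these guarantees do not capture: dispatchers can benefit from disagreeing with each other.

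This leads to two questions. \emph{How much herding is removed simply because the dispatchers refresh at different times? How stale can the estimates then be before delay optimality is lost?}

\textbf{Contributions.} We consider $M$ symmetric dispatchers, each of which independently takes a snapshot of all queues with probability $p$ per slot and keeps it frozen until the next one. Arrivals and services are bounded, and the number $N$ of servers is fixed. Our main policy is Local--Join-Shortest-Queue (L-JSQ), which uses neither service rates nor timestamps.

First, we determine the degree of queue imbalance of L-JSQ for every $N$, $M$ and $p\le 1/2$. It is $\Theta(1/p+1/(Mp)^2)$. Up to $M\approx p^{-1/2}$, its order depends only on the \emph{total} refresh rate $Mp$, although no dispatcher sees another's snapshots. Beyond that point, more dispatchers do not improve the order.

Second, we show that this saturation is not peculiar to L-JSQ. Every common strategy with at most $k$ routing distributions has degree of queue imbalance $\Omega(1/(kp))$, for every $M$. This covers all three example strategies of~\cite{zsw}. The bound holds even when $Mp$ is so large that many dispatchers see the exact state in almost every slot, so it cannot come from counting messages.

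Third, we let $p$ and $M$ depend on $\epsilon$. For every $N$ we bound from below the excess backlog of L-JSQ over a pooled server, and for $N=2$ we prove a matching upper bound. With two servers and $M\ge p^{-1/2}$, L-JSQ is heavy-traffic delay optimal exactly when the mean age $1/p$ is $o(\epsilon^{-2})$. With a single dispatcher it already fails at age $1/\epsilon$.

\textbf{Related work.} Mitzenmacher~\cite{mitz} identified herding under old information, and observed in simulations that shortest-queue routing suffers much less when the ages of the information are exponentially distributed. Dahlin~\cite{dahlin} proposed strategies that take the age into account. Vargaftik, Keslassy and Orda~\cite{lsq} proved stability of local shortest queue policies and, like~\cite{zsw}, reported that private outdated views reduce herding. We quantify these observations.

Several later works allow staleness to grow in heavy traffic with one dispatcher. Luo and Zubeldia~\cite{luo} prove steady-state optimality of ordering-based policies for sampling periods $o(\epsilon^{-1/2})$. Mendelson and Kuang~\cite{care} obtain diffusion-scale optimality on finite horizons with, in our units, $\omega(\epsilon)$ messages per slot, by maintaining approximations of the queues. He, Yang and Yu~\cite{he} handle delays of order $1/\epsilon$ by routing almost proportionally to the service rates. Atar and Lipshutz~\cite{atar} derive a diffusion limit for delays of order $\epsilon^{-2}$ under a policy that uses its past decisions. None of these gives the dependence on the number of dispatchers, and L-JSQ uses neither prediction nor a reduced gain.

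Our tools have several sources. We use the steady-state drift method of~\cite{es}. Our energy functions are discrete versions of the Lur'e--Popov functions of control theory~\cite{khalil}. Balancing entropy production against the contraction of phase space is an idea from statistical mechanics~\cite{ruelle}, and stationary information flows have been used to bound fluctuations in biochemical control~\cite{flows}.

\section{System Model and Preliminaries}
\subsection{System model}
Time is slotted, and there are $N\ge2$ servers and $M\ge1$ dispatchers. Server $n$ offers service $S_n(t)\in\{0,\dots,B\}$, i.i.d.\ over time, with mean $\mu_n$ and variance $\nu_n^2>0$. Let $\mu_\Sigma=\sum_n\mu_n$.

The vector of arrivals at the dispatchers is i.i.d.\ over time and exchangeable in its $M$ coordinates. For instance, each job may pick a dispatcher uniformly. The total $A_\Sigma(t)$ is at most $B$, equals zero with probability at least $1/B$, and has mean $\lambda=\mu_\Sigma-\epsilon$. The arrival process and the $N$ service processes are independent. If $A_n(t)$ jobs are routed to server $n$, then
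\[
Q_n(t+1)=(Q_n(t)+A_n(t)-S_n(t))^+=Q_n(t)+A_n(t)-S_n(t)+U_n(t),
\]
where $U_n$ is the unused service. We write $W=\sum_nQ_n$, $\US=\sum_nU_n$ and $X=A_\Sigma-\sum_nS_n$.

All constants, including $c$, $C$ and those in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$, depend only on $N$, $B$ and the service distributions. The values of $c,C>0$ may change between lines. Throughout, $0<p\le1/2$ and $0<\epsilon\le\epsilon_0$ for a small constant $\epsilon_0$.

\subsection{Update and dispatching strategies}
All results concern the following update strategy. It meets the update condition of~\cite{zsw} with equality.

\begin{definition}[Snapshot-Update]
Just before slot $t$, each dispatcher replaces its local estimate vector by $Q(t)$ with probability $p$, independently of everything else. Estimates do not change otherwise.
\end{definition}

\begin{definition}[$k$-type strategy]
A $k$-type strategy assigns one of $k$ types to each estimate vector, and a distribution on the servers to each type. Every dispatcher sends its arrivals in a slot to a server drawn independently from the distribution of its current type. The strategy is common to all dispatchers and may depend on $\epsilon$, $p$, $M$ and the service rates.
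\end{definition}

L-JSQ routes to the smallest estimate, with ties broken by lowest index. It has $N$ types, and we say that a dispatcher \emph{points} to its chosen server. The other strategies in~\cite{zsw} are L-JBA, with at most $2^N$ types, and L-Pod, with at most $N!$ types when ties are broken by index.

Let $K(t)$ count the dispatchers of each type before the refresh that precedes slot $t$. By exchangeability, $Z(t)=(Q(t),K(t))$ is a Markov chain. Under L-JSQ it has a unique stationary distribution, with all moments finite (Lemma~\ref{lem:drift}). A bar denotes steady state.

\subsection{Performance metrics}
Let $Q_\perp$ be the projection of $Q$ orthogonal to $(1,\dots,1)$. The \emph{degree of queue imbalance}~\cite{dqi} is the limit of $\E\norm{\overline Q_\perp}^2$ as $\epsilon\downarrow0$. Our bounds apply to its upper and lower limits.

The resource-pooled queue is $W^*(t+1)=(W^*(t)+X(t))^+$. The \emph{excess backlog} is
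\[
\mathcal E=\E\overline W-\E\overline W{}^*\ge0 .
\]
A family of systems is \emph{heavy-traffic delay optimal} if $\epsilon\mathcal E\to0$ as $\epsilon\downarrow0$. When the variance of $A_\Sigma$ converges, this is the definition used in~\cite{es,zsw}.

\section{Main Results}
The results are expressed through two scales,
\[
h=\frac1{\sqrt p}+\frac1{Mp},\qquad \Gamma=h\log\Big(2+\frac1{M\sqrt p}\Big).
\]

\subsection{Queue imbalance}
\begin{theorem}\label{thm:universal}
Consider Snapshot-Update with any $M$ and any $k$-type strategy. Every stationary distribution with finite mean queue lengths satisfies
\[
\E\norm{\overline Q_\perp}^2\ge\frac{c}{kp+\epsilon}-C\epsilon .
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:universal}.\end{proof}

With enough dispatchers, L-JSQ attains this order as $\epsilon\downarrow0$.

\begin{theorem}\label{thm:imbalance}
Under L-JSQ with Snapshot-Update, $\E\norm{\overline Q_\perp}^2\le C(h^2+\epsilon/p^2)$. For fixed $M$ and $p$,
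\[
ch^2\le\liminf_{\epsilon\downarrow0}\E\norm{\overline Q_\perp}^2\le\limsup_{\epsilon\downarrow0}\E\norm{\overline Q_\perp}^2\le Ch^2 .
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:imbalance}.\end{proof}

\subsection{Delay optimality}
The next theorem is uniform in $\epsilon$, $p$ and $M$.

\begin{theorem}\label{thm:delay}
Consider L-JSQ with Snapshot-Update.
\begin{enumerate}
\item[(a)] For every $N\ge2$, $\ \mathcal E\ge c\min\{\Gamma,1/\epsilon\}-C$.
\item[(b)] If $N=2$ and $\epsilon h\le1$, then $\mathcal E\le C\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:delay}.\end{proof}

Since $\Gamma\ge h\log2$, the following is immediate.

\begin{corollary}
Let $p$ and $M$ depend arbitrarily on $\epsilon$. For heavy-traffic delay optimality of L-JSQ with Snapshot-Update, the condition $\epsilon\Gamma\to0$ is necessary for every $N\ge2$ and sufficient for $N=2$.
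\end{corollary}

\textbf{High-level proof idea.} The fractions of dispatchers pointing to the servers determine the \emph{velocity} of the queue vector. Refreshes change these fractions, so the shortest queue determines only the \emph{acceleration}. The system is therefore an oscillator, and the overwriting of old pointers acts as friction of rate $p$.

Two sources supply energy. The randomness of the refreshes supplies about $1/M$ per slot. Service noise supplies energy near ties for the shortest queue, at a rate of about $1/x$ when the amplitude is $x$. The balance $px\approx1/M+1/x$ gives $x\approx h$.

The main difficulty is to prove that near-ties are this rare. We show that a refresh step can remove only $O(p)$ entropy from the state, however many dispatchers take part. In steady state, service noise can then add only $O(p+\epsilon)$ entropy. This forces the stationary law to be spread out, which both proves Theorem~\ref{thm:universal} and limits near-ties.

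\subsection{Examples}
\begin{example}[Polynomial scaling]
Let $N=2$, $p=\epsilon^a$ and $M=\lceil\epsilon^{-b}\rceil$, with $a>0$ and $b\ge0$. Then L-JSQ is heavy-traffic delay optimal if and only if $a<\min\{1+b,\,2\}$.
\end{example}

\begin{example}[Fresher information, worse delay]
Let $N=2$ and $M=\lceil1/\epsilon\rceil$. With independent refreshes of probability $\epsilon^{3/2}$, L-JSQ has excess backlog $\Theta(\epsilon^{-3/4})$ and is optimal. Now let all dispatchers refresh together with probability $\epsilon$. The estimates are fresher, and the messages more frequent, by a factor $\epsilon^{-1/2}$. But this system behaves as one with $M=1$, so its excess backlog is $\Omega(1/\epsilon)$ and it is not optimal.
\end{example}

\section{Discussion}
\textbf{The update probability alone does not determine performance.} Independent and simultaneous refreshes satisfy the condition of~\cite{zsw} with the same $p$. For every $N$ and $M\ge p^{-1/2}$, Theorem~\ref{thm:imbalance} gives them degrees of imbalance $\Theta(1/p)$ and $\Theta(1/p^2)$, respectively.

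\textbf{What is not proved.} We do not prove Theorem~\ref{thm:delay}(b) for $N\ge3$. There, Theorem~\ref{thm:imbalance} gives $\epsilon\overline Q_\perp\to0$ in mean square when $p\gg\epsilon^{3/2}$ and $Mp\gg\epsilon$, but this alone does not imply optimality. Theorem~\ref{thm:universal} concerns imbalance, and we do not claim that $p\gg\epsilon^2$ is necessary for the delay optimality of every strategy. Our model also excludes dispatchers that refresh one entry at a time or add their own jobs to their estimates.

\section{Proofs}
We split one transition from $Z=(Q,K)$ to $Z'=(Q',K')$ into three stages:
\[
(Q,K)\ \xrightarrow{\text{refresh}}\ (Q,K')\ \xrightarrow{\text{arrivals and service}}\ (Y,K')\ \xrightarrow{\text{reflection}}\ (Q',K').
\]
Here $Y=Q+\xi$ with $\xi=A-S$, and $Q'=Y+U$. For a function $F$ of the state, put
\[
DF=F(Y,K')-F(Z),\qquad \Delta F=F(Z')-F(Z).
\]
We write $\E_Z$ for expectation given $Z$. We often use the inequalities
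\[
h\ge1,\qquad p+1/M\le ph\le2,\qquad ph^2=\big(1+1/(M\sqrt p)\big)^2\ge1 .
\]

\subsection{Proof of Theorem~\ref{thm:universal}}\label{sec:universal}
The key step is an inequality of Cram\'er--Rao type.

\begin{lemma}\label{lem:entropy}
In the setting of Theorem~\ref{thm:universal}, for every server $n$ and every square-integrable $f=f(Y,K')$,
\[
\big|\E[(\mu_n-S_n)f]\big|\le C\sqrt{(kp+\epsilon)\,\E f^2}.
\]
\end{lemma}
\begin{proof}
Let $\Ent$ denote Shannon entropy and $\mathcal I$ mutual information. The entropies below are finite because the means are.

\emph{Refresh.} Condition on $Q$, and let $j_0$ be its type. Each count $K_j$ with $j\ne j_0$ is thinned independently with retention probability $1-p$, and these counts determine $K$. Since
\[
\sum_{i\ge l}\binom il(1-p)^lp^{i-l}=\frac1{1-p},
\]
every column sum of the transition matrix from $K$ to $K'$ is at most $(1-p)^{-(k-1)}$. Let $\pi$ and $\pi'$ be the laws of $K$ and $K'$ given $Q$. Jensen's inequality gives
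\[
\Ent(Q,K)-\Ent(Q,K')=\E\log\frac{\pi'(K')}{\pi(K)}\le\log\E\frac{\pi'(K')}{\pi(K)}\le(k-1)\log\frac1{1-p}\le2kp .
\]

\emph{Arrivals and service.} Given $K'$, the increment $\xi$ is independent of $Q$. Also $S_n$ is independent of $(Q,K')$. By data processing,
\[
\Ent(Y,K')-\Ent(Q,K')=\mathcal I(\xi;Y\mid K')\ge\mathcal I(S_n;Y\mid K')=\mathcal I\big(S_n;(Y,K')\big).
\]

\emph{Reflection.} Stationarity gives $\E\US=\epsilon$. Since $\E U_j\ge\PP(Q_j=0)\,\PP(A_\Sigma=0)\,\mu_j$, we have $\PP(\min_jQ'_j=0)\le C\epsilon$. Outside this event $U=0$, and $U$ takes at most $(B+1)^N$ values. Hence
\[
\Ent(Y,K')-\Ent(Q',K')=\Ent(U\mid Q',K')\le C\epsilon .
\]

As $\Ent(Z')=\Ent(Z)$, the three stages give $\mathcal I(S_n;(Y,K'))\le C(kp+\epsilon)$. Let $\alpha$ be the joint law of $S_n$ and $(Y,K')$, and let $\alpha_0$ be the product of their laws. The function $\phi=(\mu_n-S_n)f$ has mean zero under $\alpha_0$. By Cauchy--Schwarz,
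\[
(\E\phi)^2\le\sum(\sqrt\alpha-\sqrt{\alpha_0})^2\cdot\sum\phi^2(\sqrt\alpha+\sqrt{\alpha_0})^2 .
\]
The first factor is at most the relative entropy of $\alpha$ with respect to $\alpha_0$, which is the mutual information. The second is at most $4B^2\E f^2$.
\end{proof}

To prove the theorem we may assume $\E\norm{\overline Q_\perp}^2<\infty$. Take $n=1$ and $f=Y_1-Y_2$. Then $\E[(\mu_1-S_1)f]=\nu_1^2$, so $\E f^2\ge c/(kp+\epsilon)$. The result follows from $f^2\le4\norm{Q'_\perp}^2+2B\US$. \qed

\subsection{Proof of Theorem~\ref{thm:imbalance}}\label{sec:imbalance}
From now on the strategy is L-JSQ. Let $J$ be the lowest index of a shortest queue in $Q$, and let $e_J$ be the corresponding unit vector. Define
\[
w_n=\frac{\mu_n-\epsilon/N}{\lambda},\qquad v=\lambda\Big(\frac KM-w\Big),\qquad g=w-e_J,\qquad \Phi=\inner wQ-\min_nQ_n .
\]
The $w_n$ sum to one and are at least $c$. So $v$ and $g$ are bounded and sum to zero, $\norm g\ge c$, and $\Phi\asymp\norm{Q_\perp}$. Our two energy functions are
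\[
H=\Phi+\frac{\norm v^2}{2\lambda p},\qquad L=\Phi+\frac{p\norm P^2}{2\lambda},\qquad\text{where } P=Q_\perp+\frac{1-p}{p}\,v .
\]
The two sources of energy are
\[
\kappa=\frac{\lambda(1-p)}{M}\Big(1-\frac{K_J}M\Big),\qquad \ell=\E_Z\big[Y_J-\min_nY_n\big].
\]
Note that $0\le\ell\le2B$, and that $\ell=0$ unless $Q_j-Q_J\le2B$ for some $j\ne J$. Since $(1-K_J/M)+v_J/\lambda=1-w_J\ge c$, we also have
\begin{equation}\label{eq:kappa}
\kappa+\norm v^2\ge c/M .
\end{equation}
Let $R\sim\mathrm{Bin}(M,p)$ be the number of refreshes in the transition, and put $r=R/(Mp)$. From $\E R^i\le C(Mp+(Mp)^i)$ for $i=2,4$ we get
\begin{equation}\label{eq:binom}
\E(1+r)^2\le C\Big(1+\frac1{Mp}\Big)\le Ch,\qquad \E\frac{(1+r)^2R^2}{M^2}\le C\Big(1+\frac1{M^3p}\Big)\le Cph^2 .
\end{equation}

\begin{lemma}\label{lem:drift}
Under L-JSQ the chain has a unique stationary distribution, with all moments finite. Moreover:
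\begin{enumerate}
\item[(i)] $\E_ZDH=-(1-p/2)\norm v^2/\lambda+\kappa+\ell+O(p)$ and $\E_ZDL=-p\Phi+\kappa+\ell+O(p)$.
\item[(ii)] Reflection increases neither $H$ nor $L$. It lowers $\Phi$ and $H$ by at most $\US$, and lowers $L$ by at most $C\US(1+p\norm{P(Z')})$.
\item[(iii)] $H+L\asymp H(1+pH)$.
\item[(iv)] For $F=H$ and for $F=H+L$,
\[
|DF|\le C\big[1+(1+r)(\sqrt{pF}+R/M)\big],\qquad \E_Z(DF)^2\le Cph(h+F).
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:drift}.\end{proof}

\emph{Upper bound.} Work in steady state and let $F=H+L$. By (i),
\begin{equation}\label{eq:sumdrift}
\E_ZD(H+L)\le-cpH+Cph+2\ell .
\end{equation}
By (ii), $0=\E\Delta(F^2)\le\E[2F\,DF+(DF)^2]$. Together with (iv), this gives
\[
\E[F(cpH-Cph-4\ell)]\le Cph^2 .
\]
A third of $cpH$ dominates $Cph$ unless $H\le Ch$, in which case $F\le Ch$. Another third dominates $4\ell$ unless $pH\le C$, in which case $F\le CH$. Since $F\ge H$, it follows that
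\begin{equation}\label{eq:second}
p\,\E H^2\le Cph^2+C\,\E[H\ell].
\end{equation}

Fix $i\ne j$, let $\chi$ be the projection of $\mathbb R$ onto $[-4B,4B]$, and take $f=H(Y,K')\chi(Y_i-Y_j)$. Then $f=H(Q,K')\chi(Y_i-Y_j)+O(1)$. Given everything except $S_i$, the factor $\chi(Y_i-Y_j)$ is nonincreasing in $S_i$. It is affine with slope $-1$ if $|Q_i-Q_j|\le2B$. Therefore
\[
\E[(\mu_i-S_i)f]\ge\nu_i^2\,\E\big[H(Q,K')\one\{|Q_i-Q_j|\le2B\}\big]-C .
\]
The velocity $v'$ after the refresh has conditional mean $(1-p)v-p\lambda g$. So Jensen's inequality gives $\E_ZH(Q,K')\ge H/8-C$. Also $\E f^2\le C(1+\E H^2)$ by (ii). Applying Lemma~\ref{lem:entropy} and summing over pairs,
\[
\E[H\ell]\le C+C\sqrt{(p+\epsilon)(1+\E H^2)} .
\]
Substituting in~\eqref{eq:second} yields $\E H^2\le C(h^2+\epsilon/p^2)$. This proves the upper bounds, since $\norm{Q_\perp}\le CH$.

\emph{Lower bound.} Fix $M$ and $p$, and let $\epsilon\downarrow0$. Then $\E H^2$ stays bounded and $\E\US^2\le C\epsilon$. So the mean reflection terms in (ii) vanish. By (i) and stationarity, both $p\,\E\Phi$ and $(1-p/2)\E\norm v^2/\lambda$ equal $\E[\kappa+\ell]+O(p)+o(1)$. Using~\eqref{eq:kappa},
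\[
p\,\E\Phi\ge c\,\E[\kappa+\norm v^2]-Cp-o(1)\ge c/M-Cp-o(1).
\]
Combining this with Theorem~\ref{thm:universal},
\[
\liminf_{\epsilon\downarrow0}\big(\E\norm{\overline Q_\perp}^2\big)^{1/2}\ge\max\Big\{\frac c{Mp}-C,\ \frac c{\sqrt p}\Big\},
\]
which is at least a constant multiple of $h$. \qed

\subsection{Proof of Theorem~\ref{thm:delay}}\label{sec:delay}
\textbf{Part (a).} Let $I(t)=\sum_{s<t}\US(s)$ be the cumulative unused service, and let
\[
\tau=\min\{t:W(t)+I(t)\ge4y\}.
\]
The next lemma says that oscillations can force this level to be reached while the net input stays small.

\begin{lemma}\label{lem:reach}
There are constants $c_0\le1$ and $y_0,C_0\ge1$ with the following property. Let $y_0\le y\le c_0\min\{\Gamma,1/\epsilon\}$ and $y\notin(p^{-1/2},C_0p^{-1/2})$. From every initial state, with probability at least $c$, we have $\tau<\infty$ and $|\sum_{s<t}X(s)|\le y/2$ for all $t\le\tau$.
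\end{lemma}
\begin{proof}See Appendix~\ref{app:reach}.\end{proof}

Take $y=c_0\min\{\Gamma,1/\epsilon\}$, divided by $C_0$ if it lies in the excluded interval. We may assume $y\ge\max\{y_0,2B\}$, since otherwise (a) is trivial.

Drive $W$ and $W^*$ by the same $X$. This preserves $W\ge W^*$, so by tightness there is a stationary version of $(Z,W^*)$ with $W\ge W^*$. The pooled queue has unused service $U^*\le NB$ with mean $\epsilon$. Hence $\PP(W^*=0)\ge c\epsilon$.

Consider an excursion of $W^*$ from zero. Its first step is positive with probability at least $c$, because $X$ is bounded, has variance at least $c$, and has mean $-\epsilon$. For $\alpha=C\epsilon$ we have $\E e^{\alpha X}\ge1$. By optional stopping, the excursion reaches $[y,y+B]$ with probability at least
\[
c\,\frac{e^\alpha-1}{e^{\alpha(y+B)}-1}\ge\frac cy .
\]
Restart the clock there and apply Lemma~\ref{lem:reach}. On its event, $W^*$ stays in $[y/2,2y]$ up to time $\tau$. At that time $W-W^*\ge I$ and $W-W^*\ge W-2y$. Adding these gives $W-W^*\ge y$.

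The difference $W-W^*$ cannot decrease before $W^*$ returns to zero. By Wald's identity, this takes expected time at least $y/(2\epsilon)$. Decomposing the stationary process at the last zero of $W^*$,
\[
\mathcal E\ge c\epsilon\cdot\frac cy\cdot y\cdot\frac y{2\epsilon}\ge cy .
\]

\medskip\noindent\textbf{Part (b).} Here we need to control near-ties from every initial state.

\begin{lemma}\label{lem:ties}
Let $N=2$ and $\epsilon h\le1$. There is a constant $C_1$ such that, for every state $z$,
\[
\psi_0(z):=\E\Big[\sum_{t\ge0}(1-p)^t\ell(Z(t))\ \Big|\ Z(0)=z\Big]\le C_1h .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:ties}.\end{proof}

\emph{A Lyapunov function.} By the Markov property, $\E_Z\Delta\psi_0=-\ell+p\,\E_Z\psi_0(Z')$. So $\psi=4\psi_0-\psi_0^2/(C_1h)$ satisfies $0\le\psi\le Ch$ and
\begin{equation}\label{eq:psi}
\E_Z\Delta\psi\le-2\ell+Cph-c\,\E_Z(\Delta\psi)^2/h .
\end{equation}
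Now put $F=H+L+\psi$ and $F^\circ=F+D(H+L)+\Delta\psi$. Lemma~\ref{lem:drift}(ii) gives $F(Z')\le F^\circ$. Let $V$ and $V^\circ$ be the images of $F$ and $F^\circ$ under the increasing concave map $x\mapsto(2/p)(\sqrt{1+px}-1)$.

Write $a=\sqrt{1+pF}$ and $\rho=\min\{pH,1\}$. Lemma~\ref{lem:drift}(iii) gives $a\asymp1+pH$. Since $V=2F/(1+a)$, we get $cH\le V\le C(H+h)$. We also have $V^\circ-V\le(F^\circ-F)/a$ and $|V^\circ-V|\le2|F^\circ-F|/a$. Hence~\eqref{eq:sumdrift}, \eqref{eq:psi} and Lemma~\ref{lem:drift}(iv) give
\begin{align}
\E_Z[V^\circ-V]&\le-c\rho+Cph\,\one\{H\le Ch\}-c\,\E_Z(\Delta\psi)^2/(ah),\label{eq:V}\\
|V^\circ-V|+|X|&\le T_1+T_2,\notag
\end{align}
where $T_1=C[1+(1+r)(\sqrt\rho+R/M)]$ and $T_2=2|\Delta\psi|/a$.

\emph{An exponential drift inequality.} Define
\[
G=C_2V-W,\qquad G^\circ=C_2V^\circ-W-X,\qquad\theta=c_2/h,
\]
where $C_2$ is chosen large and then $c_2$ small. Let $\omega_0(x)=e^x-1-x$. Then
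\[
\omega_0\big(\theta(G^\circ-G)\big)\le\omega_0(2\theta C_2T_1)+\omega_0(2\theta C_2T_2).
\]
As $T_2\le Ch$, the second term is at most $C(\theta C_2\Delta\psi/a)^2$. For small $c_2$, its mean is absorbed by $\theta C_2$ times the last term of~\eqref{eq:V}.

For the first term, small $c_2$ gives $2\theta C_2T_1\le1+R/(hMp)$, and $hMp\ge1$. Weighting the law of $R$ by $e^{R/(hMp)}$ produces a bounded multiple of a binomial law with success probability at most $ep$. So~\eqref{eq:binom} remains valid with this weight, and
\[
\E_Z\,\omega_0(2\theta C_2T_1)\le C\theta^2C_2^2\,h(\rho+ph).
\]

If $H>Ch$, then $\rho\ge ph/2\ge\epsilon/2$. The term $-c\theta C_2\rho$ from~\eqref{eq:V} then dominates both this remainder and $-\theta\,\E X=\theta\epsilon$. If $H\le Ch$, the positive terms total at most $C\theta ph\le Cp$, and $e^{\theta G}\le Ce^{-\theta W}$. In both cases,
\[
\E_Ze^{\theta G^\circ}\le e^{\theta G}+Cp\,e^{-\theta W}.
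\]
Since $G^\circ\ge G(Z')+\US$, we obtain
\[
\E_Z\Delta e^{\theta G}\le-\theta\,\E_Z\big[\US e^{\theta G(Z')}\big]+Cp\,e^{-\theta W}.
\]

We use the comparison theorem~\cite[Theorem 14.3.7]{mt}: if a finite nonnegative function of a positive recurrent chain has drift at most $-f_1+f_2$, with $f_1,f_2\ge0$, then $\E f_1\le\E f_2$ in steady state. When $\US>0$, some $Q'_n$ is zero, so $H(Z')\ge cW'$. For large $C_2$ this implies $G(Z')\ge W'$. Thus, in steady state,
\begin{equation}\label{eq:palm}
\theta\,\E\big[\US e^{\theta W'}\big]\le Cp\,\E e^{-\theta W}\le Cp\,\E e^{-\theta W^*}.
\end{equation}

\emph{Conclusion.} Stationarity of the pooled queue gives
\[
\E e^{-\theta W^*}\,(\E e^{-\theta X}-1)=\E[e^{\theta U^*}-1]\le C\theta\epsilon .
\]
Also $\E e^{-\theta X}-1\ge c\theta^2$. So~\eqref{eq:palm} yields $\E[\US e^{\theta W'}]\le Cph^2\epsilon$. Since $\US/\epsilon$ has mean one, Jensen's inequality gives
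\[
\E[\US W']/\epsilon\le\theta^{-1}\log(Cph^2)\le C\Gamma .
\]
Finally, square the identity $W'-\US=W+X$ and its pooled analogue, and take expectations:
\[
2\epsilon\,\E W=\E X^2+2\E[\US W']-\E\US^2,\qquad 2\epsilon\,\E W^*=\E X^2-\E(U^*)^2 .
\]
Therefore $\mathcal E\le\E[\US W']/\epsilon+NB/2\le C\Gamma$. \qed

\section{Conclusion}
Independent frozen snapshots let many dispatchers reduce the oscillations of L-JSQ from the order of the information age to its square root. No common strategy with a bounded number of routing distributions improves this order. With two servers and enough dispatchers, L-JSQ stays heavy-traffic delay optimal exactly while the mean age is $o(\epsilon^{-2})$. The same restriction is necessary for more servers, and its sufficiency there remains open.

\section*{Appendix}
\appendix
\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}
(i) Each of the $M-K_J$ dispatchers not pointing to $J$ moves there with probability $p$. Hence
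\[
v'=(1-p)v-p\lambda g+\eta,\qquad \E_Z\eta=0,\qquad \E_Z\norm\eta^2=2\lambda p\kappa .
\]
Also $\E[\xi_n\mid Z,K']=v'_n-\epsilon/N$. Since $D\Phi=\inner g\xi+Y_J-\min_nY_n$,
\begin{equation}\label{eq:Phi}
\E_ZD\Phi=(1-p)\inner gv-p\lambda\norm g^2+\ell .
\end{equation}
Expanding $\norm{v'}^2$ gives
\[
\E_ZD\frac{\norm v^2}{2\lambda p}=-\Big(1-\frac p2\Big)\frac{\norm v^2}\lambda-(1-p)\inner gv+\kappa+O(p).
\]
Next, $DP=\zeta-\lambda g+\eta/p$, where $\zeta=\xi_\perp-v'$ is bounded and has mean zero given $(Z,K')$. Because $\inner g{Q_\perp}=\Phi$,
\[
\E_ZD\frac{p\norm P^2}{2\lambda}=-p\Phi-(1-p)\inner gv+\kappa+O(p).
\]
Adding~\eqref{eq:Phi} to each of the last two displays proves (i).

(ii) Reflection lowers $\Phi$, and hence $H$, by $u=\max_nU_n-\inner wU\in[0,\US]$. It changes the second term of $L$ by
\[
\frac p{2\lambda}\big(2\inner{P(Z')}U-\norm{U_\perp}^2\big).
\]
We have $\inner{Q'_\perp}U\le0$, because $Q'_nU_n=0$. Also $\inner{v'}U=\lambda\inner{K'/M-w}U\le\lambda u$. So this change is at most $u$, and $L$ does not increase. The same formula bounds the decrease of $L$.

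(iii) We have $p\norm P^2\le C(p\Phi^2+\norm v^2/p)\le CH(1+pH)$. Conversely $H+L\ge H$. When $pH$ exceeds a large constant, boundedness of $v$ gives $\norm P\ge cH$, so $L\ge cpH^2$.

(iv) We have $|D\Phi|\le C$, $\norm{v'-v}\le CR/M$ and $\norm{DP}\le C(1+r)$. Also $\norm v\le C\sqrt{pH}$ and $p\norm P\le C\sqrt{pL}$. Expanding the squares gives the first bound, and~\eqref{eq:binom} gives the second.

For stability, fix $\epsilon,p,M$ and let $\widehat P=Q+(1-p)v/p$. Its increments are bounded and have conditional mean $\lambda e_J-\mu+\E_ZU$. Since $U_n>0$ implies $Q_n<B$,
\[
\E_Z\Delta\norm{\widehat P}^2\le2\big(\lambda\min_nQ_n-\inner\mu Q\big)+C/p^2\le-c\epsilon\norm Q+C/p^2 .
\]
So $\norm{\widehat P}$ has bounded increments and uniformly negative drift outside a finite set. The state with empty queues and all pointers at server $1$ is reachable from every state and has a self-loop. Foster's criterion gives a unique stationary distribution. Bounded increments and negative drift imply a finite exponential moment~\cite{hajek}. \qed

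\section{Proof of Lemma~\ref{lem:reach}}\label{app:reach}
Let $T=\lfloor\gamma y^2\rfloor$ for a small constant $\gamma$. Since $\epsilon y\le1$, Kolmogorov's inequality gives
\begin{equation}\label{eq:band}
\PP\Big(\max_{t\le T}\Big|\sum_{s<t}X(s)\Big|>y/2\Big)\le1/4 .
\end{equation}
This holds under any law for which $|X|\le NB$ and $X$ has conditional mean $-\epsilon$. We will show that $\tau\le T$ with probability at least $1/2$, under $\PP$ or under such a law close to $\PP$. The constant $y_0$ is chosen last.

For a speed $\beta$ specified below, let $\sigma$ be the first time that $W+I\ge4y$ or $\norm v\ge\beta$. By Lemma~\ref{lem:drift}(ii), $\Delta(\Phi+I)\ge D\Phi$ and $\Delta(H+I)\ge DH$.

\medskip\noindent\textbf{Step 1: high speed produces a long queue.}
Suppose that the refresh probability is $\tilde p\in\{0,p\}$ and that initially
\begin{equation}\label{eq:speed}
\norm v\ge\beta\ge\Lambda\big(\sqrt{\tilde py}+1/y\big).
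\end{equation}
Some $j$ has $v_j\ge\beta/(2N)$. Let $s=\lceil10Ny/\beta\rceil\le Cy/\beta$, so that $sv_j\ge5y$. In each slot $v_j$ changes by at most $\lambda\tilde p$ in absolute mean. Therefore
\[
\E\Big|\sum_{t<s}\xi_j(t)-sv_j(0)\Big|\le C(\tilde ps^2+\epsilon s+\sqrt s)\le Cy/\sqrt\Lambda .
\]
Fix $\Lambda$ large. Then $s\le T/2$. Since $Q_j(s)\ge\sum_{t<s}\xi_j(t)$, we have $W(s)\ge4y$ with probability at least $3/4$.

\medskip\noindent\textbf{Step 2: the case $y\le p^{-1/2}$.}
Let $\Lambda_1$ be a constant much larger than $\Lambda^2$, and put $a=\Lambda_1/y$. Set $\tilde p=0$ if $Mpy^2\le\Lambda_1$, and $\tilde p=p$ otherwise. Take $\beta=\Lambda(\sqrt{\tilde py}+1/y)$.

Define a law $\widetilde\PP$ on the first $T$ slots as follows. The refresh probability is $\tilde p$. Before $\sigma$, the law of each $S_n$ is multiplied by the density
\[
1-ag_n(S_n-\mu_n)/\nu_n^2,
\]
which is positive for large $y$. This adds $ag$ to the conditional mean of $\xi$. As $g$ sums to zero, \eqref{eq:band} holds under $\widetilde\PP$. The relative entropy of $\widetilde\PP$ with respect to $\PP$ is at most $CTa^2+2TMp\,\one\{\tilde p=0\}$, which is bounded by a constant.

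The identities for $D\Phi$ and $DH$ in Appendix~\ref{app:drift} gain the term $a\norm g^2\ge ca$, and their tie term remains nonnegative. We bound $m=\widetilde\E\min\{\sigma,T\}$, assuming $\sigma>0$. In the next two paragraphs $c$ and $C$ do not depend on $\Lambda_1$.

Suppose first that $\tilde py^3\le1$. Then $\beta\le2\Lambda/y$. By~\eqref{eq:Phi}, the drift of $\Phi+I$ before $\sigma$ is at least $ca$. Also $\Phi+I\le W+I\le4y+C$ up to time $\sigma$. So $m\le Cy/a=Cy^2/\Lambda_1$.

Otherwise $\tilde p=p$, $Mpy^2>\Lambda_1$ and $\beta^2\le4\Lambda^2py\le4\Lambda^2/y$. Before $\sigma$ we have $H+I\le C\Lambda^2y$. By Lemma~\ref{lem:drift}(i) and~\eqref{eq:kappa}, the drift of $H+I$ is at least $d=c(a+1/M)$. By the pathwise bound in Lemma~\ref{lem:drift}(iv) and~\eqref{eq:binom}, its increments have conditional second moment at most
\[
b=C\Big(1+\frac{\Lambda^2y}M+\frac1{M^3p}\Big).
\]
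The last increment is at most the square root of the sum of all squared increments. So optional stopping gives $dm\le C\Lambda^2y+\sqrt{bm}$. Hence
\[
m\le C\Big(\frac{\Lambda^2y}d+\frac b{d^2}\Big)\le C\Big(\frac{\Lambda^2y}a+\frac1{a^2}+\frac1{Mp}\Big)\le\frac{C\Lambda^2y^2}{\Lambda_1}.
\]

In both cases $m\le T/8$ for large $\Lambda_1$, so $\widetilde\PP(\sigma\le T/2)\ge3/4$. Step 1 then gives $\widetilde\PP(\tau\le T)\ge9/16$. Let $\mathcal A$ be the event that $\tau\le T$ and the event in~\eqref{eq:band} fails. Then $\widetilde\PP(\mathcal A)\ge1/4$. Data processing for relative entropy gives
\[
\widetilde\PP(\mathcal A)\log\frac1{\PP(\mathcal A)}\le C+\log2,
\]
so $\PP(\mathcal A)\ge c$.

\medskip\noindent\textbf{Step 3: the case $y\ge C_0p^{-1/2}$.}
Let $q=1/(M^2p)$. Since $y\le\Gamma=p^{-1/2}(1+\sqrt q)\log(2+\sqrt q)$, we can make $q$ as large as we wish by taking $C_0$ large. For a large constant $\Lambda_2$, fixed before $C_0$, set
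\[
\theta=\Lambda_2Mp,\qquad\beta=\min\big\{2\Lambda\sqrt{py},\ 1/(2\Lambda_2)\big\}.
\]
Before $\sigma$, the numbers $z_j=\Lambda_2(v_J-v_j)$ lie in $[-1,1]$, and $K_j/M\ge c$ for all $j$.

Moving a single pointer from $j\ne J$ to $J$ changes $\theta\norm v^2/(2\lambda p)$ by $z_j+\Lambda_2\lambda/M$. The probability that this is the only refresh is $K_jp+O(M^2p^2)$, and $\PP(R\ge2)\le M^2p^2$. Moreover $\theta D\Phi=O(Mp)$, and
\[
\Lambda_2\inner gv=-\sum_j\frac{K_j}Mz_j-\frac{\Lambda_2\norm v^2}\lambda .
\]
Using~\eqref{eq:Phi} and $\ell\ge0$, we obtain
\[
\E_Z\big[e^{\theta DH}\one\{R\le1\}\big]-1\ge Mp\Big[\sum_{j\ne J}\frac{K_j}M\big(e^{z_j+\Lambda_2\lambda/M}-1-z_j\big)-\frac{\Lambda_2\norm v^2}\lambda\Big]-CM^2p^2 .
\]
For $|z|\le1$ and $x\ge0$ we have $e^{z+x}-1-z\ge(z^2+x)/3$. Also $\sum_jz_j^2\ge\Lambda_2^2\norm v^2$. For large $\Lambda_2$, the bracket is therefore at least $c/M$. Since $M^2p^2=p/q$, the right side is at least $cp$.

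Before $\sigma$ we have $H+I\le Cy$, and a step with $R\le1$ raises $\theta(H+I)$ by at most $C$. So $e^{\theta(H+I)}$, truncated at a suitable level $Ce^{CMpy}$, has drift at least $cp$ before $\sigma$. It follows that $\E\sigma\le Cp^{-1}e^{CMpy}$.

Suppose that $\norm v\ge\beta$ at time $\sigma$. If $\beta=2\Lambda\sqrt{py}$, then~\eqref{eq:speed} holds with $\tilde p=p$, and Step 1 applies with $s\le C(y+1/p)$. Otherwise $s\le Cy$. With probability at least $e^{-CMpy}$ there is then no refresh for $s$ slots, and on that event Step 1 applies with $\tilde p=0$.

These estimates hold from every state reached before $\tau$. Repeating the attempt until it succeeds gives
\[
\E\tau\le C(y+1/p)\,e^{CMpy}.
\]
If $Mpy\le1$, this is at most $C(y+y^2/C_0^2)\le T/2$. If $Mpy>1$, then $y$ and $1/p$ are both at most $y^2/q$. In addition $Mpy\le c_0Mp\Gamma\le2c_0\log q$, so $e^{CMpy}\le\sqrt q$ for small $c_0$. Then $\E\tau\le Cy^2/\sqrt q\le T/2$.

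Thus $\PP(\tau\le T)\ge1/2$, and~\eqref{eq:band} completes the proof. \qed

\section{Proof of Lemma~\ref{lem:ties}}\label{app:ties}
Let $T=\lceil1/p\rceil$. Since $(1-p)^T\le1/e$, it suffices to show that $\E\sum_{t<T}\ell\le Ch$ from every initial state. Note that $T\epsilon\le T/h\le2h$.

Let $\varphi(x)=hx/(h+x)$ and $\omega(x)=\varphi'(x)=h^2/(h+x)^2$. For $x,x'\ge0$ we have $0\le\varphi\le h$ and
\begin{equation}\label{eq:taylor}
\varphi(x')-\varphi(x)\ge\omega(x)(x'-x)-\frac{h(x'-x)^2}{(h+x)^2}.
\end{equation}

\emph{Unused service at small backlog.} Applying~\eqref{eq:taylor} to $W$ gives $\E_Z\Delta\varphi(W)\ge\omega(W)\E_Z\US-\epsilon-C/h$. Summing over time,
\begin{equation}\label{eq:push}
\E\sum_{t<T}\omega(W)\US\le Ch .
\end{equation}

\emph{Slow ties.} Applying~\eqref{eq:taylor} to $H$ and using Lemma~\ref{lem:drift}(i), (ii) and (iv),
\[
\E_Z\Delta\varphi(H)\ge\omega(H)\big(\ell-\E_Z\US\big)-Cph .
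\]
If $\US>0$, then $\min_nQ_n<B$. So $W\le C(H+1)$ and $\omega(H)\le C\omega(W)$. By~\eqref{eq:push},
\begin{equation}\label{eq:slow}
\E\sum_{t<T}\omega(H)\ell\le Ch .
\end{equation}
Put $x=Q_1-Q_2$, $b=v_1-v_2$ and $\beta=8\mu_\Sigma\sqrt{ph}$. Then $c/h\le\beta\le C$. Recall that $\ell>0$ requires $|x|\le2B$. If also $|b|\le\beta$, then $H\le Ch$, because there are only two servers. So~\eqref{eq:slow} accounts for all slots with $|b|\le\beta$.

\emph{Fast ties.} By symmetry, it remains to count the slots with $|x|\le2B$ and $b>\beta$. Let $a=c\beta$ with $c$ small. Let $f$ vanish on $(-\infty,-4B]$, with
\[
f'(x)=\frac{x+4B}{8B}\quad(|x|\le4B),\qquad f'(x)=e^{-a(x-4B)}\quad(x\ge4B).
\]
Then $0\le f\le C/\beta$. We have $|Dx|\le2B$, $\E_ZDx=\E_Zb'$ and $\E_Z|b'-b|\le2\lambda p\le\beta/4$. So $b\ge\beta/2$ implies $\E_ZDx\ge\beta/4$. We claim that it also implies
\[
\E_ZDf(x)\ge c\,\one\{|x|\le2B\}.
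\]
For $x\le2B$, the step stays where $f$ is convex and nondecreasing. If $|x|\le2B$, the second-order term equals $\E_Z(Dx)^2/(16B)\ge c$. For $x>2B$, we use $f''\ge-af'$. The second-order term is then at least $-Caf'(x)$, and the first-order term is at least $\beta f'(x)/4$. This proves the claim.

Reflection changes $f(x)$ by at most $Ce^{-a|x|}\US$. When $\US>0$ we have $W\le|x|+2B$. Since $ah\ge c$, this change is at most $C\omega(W)\US$.

Finally, let $m(b)$ be $0$ for $b\le\beta/2$, $1$ for $b\ge\beta$, and linear in between. Then $\E_Z|\Delta m(b)|\le Cp/\beta$, so
\[
\E_Z\Delta\big[m(b)f(x)\big]\ge c\,\one\{|x|\le2B,\ b>\beta\}-C\omega(W)\E_Z\US-Cp/\beta^2 .
\]
Here $p/\beta^2\le C/h$ and $0\le mf\le Ch$. Summing over $t<T$ and using~\eqref{eq:push} bounds the expected number of fast ties by $Ch$. Since $\ell\le2B$, the lemma follows. \qed

\end{document}
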